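\documentclass{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage[square,sort,comma,numbers]{natbib}

\newtheorem{defi}{Definition}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{lemm}[defi]{Lemma}
\newtheorem{theo}[defi]{Theorem}
\newtheorem{coro}[defi]{Corollary}
\newcommand{\proofend}{\hfill$\Box$\vspace{2mm}}
\newcommand{\head}[1]{\vspace{.05in}\noindent{\bf #1:}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FROT}{\mathrm{FROT}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bc}{\bm{c}}
\newcommand{\plans}{\bm{U}(\mu,\nu)}
\newcommand{\simplex}{\bm{\Sigma}^L}

\title{Tight Bounds on Feature Selection\\ for Feature Robust Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

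\begin{abstract}
Feature robust optimal transport (FROT) compares two discrete measures through the worst of many feature groups. It was proposed as a way to solve high-dimensional transport problems by feature selection. In this paper, we determine how much of the FROT value the best selection of $k$ groups can lose. Suppose that the measures have $n\le m$ atoms and that each group cost is the $p$th power of a distance, $p\ge1$. Let $q=\max\{p,2\}$. For $n$ above an absolute constant and $k$ up to a small constant times $nm$, we show that the worst-case relative loss is of order
\[
\min\{1,n/k\}^{1/q}\,\min\{1,m/k\}^{1/2},
\]
with constants that depend only on $p$. The lower bound uses scalar features and uniform weights. The upper bound holds for arbitrary distances and weights. In particular, for the squared Euclidean and $\ell_1$ costs, the number of features that is necessary and sufficient in the worst case for relative error $\varepsilon\le 1/2$ is $\Theta(\min\{nm,\sqrt{nm}/\varepsilon,n/\varepsilon^2\})$.
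\end{abstract}

\section{Introduction}
Optimal transport (OT) is a standard tool for comparing and matching two samples \citep{peyre}. In high dimensions, irrelevant coordinates can dominate the transport cost. Robust variants of OT therefore let an adversary choose the cost, for example by projecting the data onto a subspace \citep{paty}.

Petrovich et al.\ \citep{frot} proposed to select features instead of projecting them. In their feature robust optimal transport (FROT), the features form $L$ groups, each group may carry any distance, and the adversary chooses a weighting of the groups. They also consider a max--min variant that keeps a single group, and a rule that keeps the $k$ features of largest weight. They give no bound on what these selections lose. This leaves open how far the approach could be taken: if the $k$ groups are chosen in the best possible way, how much of the FROT value do they retain?

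Let the two samples have $n\le m$ points. By Helly's theorem, $(n-1)(m-1)+1$ groups retain the value exactly. For the squared Euclidean and $\ell_1$ costs, general sparsification theorems preserve all pairwise costs up to relative error $\varepsilon$ with $O(m/\varepsilon^2)$ terms \citep{bss,chs,nr,rr26}. However, the FROT value is a single number, and the selection may depend on both samples. One might therefore hope that far fewer groups suffice. Lower bounds for preserving all distances do not rule this out.

In this paper, we construct instances on which every selection of $k$ features loses a definite part of the value, and we prove that these instances are the worst possible up to constant factors. Let the costs be $p$th powers of distances, and let $q=\max\{p,2\}$. For $96\le n\le m$ and $0<\varepsilon\le1/2$, the number of groups needed in the worst case for relative error $\varepsilon$ is
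\begin{align}\label{eq:budget}
\Theta_p\Big(\min\Big\{\,nm,\ \ \big(n^{1/q}m^{1/2}/\varepsilon\big)^{2q/(q+2)},\ \ n/\varepsilon^{q}\Big\}\Big).
\end{align}
Thus, no selection rule can guarantee a fixed accuracy with a number of features that is sublinear in the smaller sample size. On the other hand, a budget that is independent of the larger sample size always suffices. For $n=m$ and $p\le2$, the answer is $\min\{n^2,n/\varepsilon\}$, which improves on the general sparsification bounds by a factor of $1/\varepsilon$. For $p>2$, the exponent of $\varepsilon$ changes. There are no logarithmic factors, and the worst case over all distances is already attained, up to constants, by scalar features.

\section{Background}
In this section, we fix the notation and define the selection loss.

\head{Feature robust optimal transport}
Let $\mu=\sum_i a_i\delta_{\bm x_i}$ and $\nu=\sum_j b_j\delta_{\bm y_j}$ be discrete probability measures. We call the $\bm x_i$ \emph{sources} and the $\bm y_j$ \emph{targets}. Let $\plans$ be the set of transport plans, that is, of nonnegative matrices $\bPi=(\pi_{ij})$ with row sums $a_i$ and column sums $b_j$. Each point has $L$ groups of features. The $\ell$th group carries a pseudometric $d_\ell$, and its cost matrix is
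\[
[\bC_\ell]_{ij}=d_\ell(\bm x_i^{(\ell)},\bm y_j^{(\ell)})^p,\qquad p\ge1.
\]
We call these data an \emph{instance}. An instance is \emph{scalar} if both measures have uniform weights and every group is one real feature with cost $|x-y|^p$. For $\bal\in\R^L_+$, we write
\[
\bC(\bal)=\sum_{\ell=1}^L\alpha_\ell\bC_\ell,\qquad \OT(\bal)=\min_{\bPi\in\plans}\langle\bPi,\bC(\bal)\rangle .
\]
Let $\simplex$ be the probability simplex. The FROT value \citep{frot} is
\[
\FROT=\min_{\bPi\in\plans}\max_{\ell}\,\langle\bPi,\bC_\ell\rangle=\max_{\bal\in\simplex}\OT(\bal),
\]
where the second equality is the minimax theorem.

\head{Selection loss}
The best value that can be obtained from $k\ge1$ groups is
\[
\FROT_k=\max_{1\le|S|\le k}\ \min_{\bPi\in\plans}\max_{\ell\in S}\,\langle\bPi,\bC_\ell\rangle=\max_{\bal\in\simplex,\ \|\bal\|_0\le k}\OT(\bal),
\]
where $\|\bal\|_0$ counts the nonzero entries. The case $k=1$ is the max--min formulation of \citep{frot}. We define the \emph{selection loss} as
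\[
\Lambda_p(n,m,k)=\sup\Big(1-\frac{\FROT_k}{\FROT}\Big).
\]
The supremum is over all instances with at most $n$ sources, at most $m$ targets, any number of groups, and $\FROT>0$. Using the feature robust Wasserstein distance $\FROT^{1/p}$ instead changes the loss by a factor of at most $p$.

\head{Notation}
By symmetry, we assume $n\le m$. Throughout, $[N]=\{1,\dots,N\}$, $q=\max\{p,2\}$, and
\[
\psi(k)=\min\{1,n/k\}^{1/q}\,\min\{1,m/k\}^{1/2}.
\]
The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that depend only on $p$.

\section{Main Results}
We first construct the hard instances and then show that they are optimal. The proofs follow the references.

\subsection{Lower Bound}
The construction is assembled from small instances. Placing instances far apart on the real line averages their values.

\begin{lemm}\label{lem:union}
Consider $J$ scalar instances on the same $L$ features, each with $n_0$ sources and $m_0$ targets, and with value functions $\OT^1,\dots,\OT^J$. There is a scalar instance with $Jn_0$ sources and $Jm_0$ targets such that $\OT(\bal)=\frac1J\sum_{g=1}^J\OT^g(\bal)$ for all $\bal\in\simplex$.
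\end{lemm}

In the basic block, the features come in pairs whose preferences between plans cancel. When the two features of a pair receive different weights, a plan can exploit the difference. The number of pairs that one block tests in this way is proportional to the number of its sources \emph{times} the number of its targets.

\begin{lemm}\label{lem:block}
Let $s$ and $u$ be positive integers such that $s$ divides $u$. Let $N=su$ and $\zeta=2^{-p}u^{-1/q}s^{-1/2}/5$. There exist $\bar S>0$ and a scalar instance with at most $32s$ sources, at most $32u$ targets, and $2N$ features $e^+,e^-$ $(e\in[N])$, such that
\[
\OT(\bal)\le \bar S\Big(\|\bal\|_1-\zeta\sum_{e=1}^N|\alpha_{e^+}-\alpha_{e^-}|\Big)\qquad\text{for all }\bal\in\R_+^{2N},
\]
with equality if all entries of $\bal$ are equal.
\end{lemm}

We then take the features to be the vertices of an expander and the pairs to be its edges. A sparse weight vector must vary along the edges, which gives the lower bound.

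\begin{theo}\label{th:lower}
Let $p\ge1$, $96\le n\le m$, and $1\le k\le nm/192^2$. There is a scalar instance with at most $n$ sources, at most $m$ targets, and $\FROT>0$, such that
\[
1-\frac{\FROT_k}{\FROT}\gtrsim\psi(k).
\]
\end{theo}

\subsection{Matching Upper Bound}
The next theorem shows that general distances and weights do not make selection harder. It preserves the cost of every plan, and in particular the optimal cost.

\begin{theo}\label{th:upper}
Let $p\ge1$, $n\le m$, and $k\ge64n$. For every instance with at most $n$ sources and $m$ targets and every $\bal\in\simplex$, there is $\bm\beta\in\simplex$ with $\|\bm\beta\|_0\le k$ such that
\[
\big|\langle\bPi,\bC(\bm\beta)\rangle-\langle\bPi,\bC(\bal)\rangle\big|\lesssim\psi(k)\,\langle\bPi,\bC(\bal)\rangle\qquad\text{for all }\bPi\in\plans.
\]
Consequently, $\Lambda_p(n,m,k)\lesssim\psi(k)$ for all $k\ge1$.
\end{theo}

Hence, $\Lambda_p(n,m,k)\asymp\psi(k)$ in the range of Theorem \ref{th:lower}.

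The proof views the costs of a source--target pair as a vector indexed by the groups. For most pairs, this vector is close to the sum of a vector that depends only on the source and one that depends only on the target. This uses nothing but the triangle inequality. A discrepancy argument then removes a constant fraction of the groups at a time.

Note that for $k<m$ the individual entries of $\bC(\bal)$ cannot be preserved in general. For example, if a source is at the origin and the targets are the $m$ standard basis vectors, omitting any feature turns a positive entry into zero. In this range, the proof uses the marginal constraint on $\bPi$ to average the errors over the targets.

\subsection{Application: The Feature Budget of FROT}
We complement the two theorems with the cases of no loss and large loss.

\begin{prop}\label{prop:ends}
Let $p\ge1$ and $2\le n\le m$.
\begin{enumerate}
\item[(a)] $\Lambda_p(n,m,k)=0$ if and only if $k\ge(n-1)(m-1)+1$.
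\item[(b)] There is a scalar instance with at most $n$ sources, at most $n$ targets, and $\FROT>0$, such that $\FROT_k\le \frac{k}{\lfloor n/2\rfloor}\FROT$ for all $k$.
\end{enumerate}
\end{prop}

\begin{coro}\label{cor:budget}
Let $p\ge1$, $96\le n\le m$, and $0<\varepsilon\le1/2$. The least $k$ with $\Lambda_p(n,m,k)\le\varepsilon$ is of the order given in Eq.~\eqref{eq:budget}. The same holds if only scalar instances are allowed. For $p\le2$, this order is $\min\{nm,\sqrt{nm}/\varepsilon,n/\varepsilon^2\}$.
\end{coro}

For the squared Euclidean cost, a linear map into $O(\varepsilon^{-2}\log m)$ dimensions preserves all entries of $\bC(\bal)$ up to relative error $\varepsilon$ \citep{jl}. Thus, for $n=m$ and fixed $\varepsilon$, selection can require exponentially more dimensions than projection.

Finally, we consider the rule used in \citep{frot}. It computes a minimizer $\widehat{\bPi}$ of $\sum_\ell\exp(\langle\bPi,\bC_\ell\rangle/\eta)$ and keeps the $k$ features whose terms in this sum are largest. This rule does not attain the bound of Theorem \ref{th:upper}.

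\begin{prop}\label{prop:rank}
For every $p\ge1$ and $k\ge1$, there is a scalar instance with two sources and two targets such that $\FROT_2=\FROT>0$, whereas for every $\eta>0$ the $k$ features kept by this rule have FROT value zero.
\end{prop}

\section{Related Work}
\noindent{\bf Robust OT:}
FROT \citep{frot} belongs to a family of min--max transport problems that includes the subspace robust Wasserstein distance \citep{paty}, the robust Kantorovich problem \citep{dhouib}, and Mahalanobis costs over feature groups \citep{jawanpuria}. These works mainly concern metric properties and solvers. We are not aware of an earlier lower bound on the number of groups needed to approximate the FROT value. If all costs are at most $\Delta\cdot\FROT$, the sampling lemma of Alth\"ofer \citep{althofer} shows that $O(\Delta^2\varepsilon^{-2}\log m)$ groups suffice. Our bounds concern the worst case without such an assumption.

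\head{Sparsification}
The closest upper bounds come from sparsifying sums. On $N$ points, $O(N/\varepsilon^2)$ terms suffice for squared Euclidean costs \citep{bss,chs} and for $\ell_1$ costs \citep{nr}. Reis and Rothvoss \citep{rr26} recently obtained the same bound for whole $N$-dimensional subspaces of $\ell_1$. Sums of arbitrary seminorms on $\R^N$ can be reduced to $N\varepsilon^{-2}\,\mathrm{polylog}(N/\varepsilon)$ terms \citep{jlls}. In our setting, $N=n+m$. For the squared Euclidean cost, the term $n/\varepsilon^2$ has a counterpart in the feature selection of Cohen et al.\ \citep{cohen} for clustering with $n$ centers. Most of these results preserve more than transport costs. By contrast, Theorem \ref{th:upper} is specific to transport, but it allows any power $p\ge1$ of any distances and gives the optimal order in $n$, $m$, and $\varepsilon$ jointly.

\head{Techniques}
Sparsification by repeated partial coloring follows Reis and Rothvoss \citep{rr20}. A dependence of $1/\varepsilon$ rather than $1/\varepsilon^2$, up to logarithmic factors, is known for cut sketches \citep{andoni} and resistance sparsifiers \citep{chu} of graphs. There the gain comes from keeping vertex degrees exactly, and our exact treatment of the terms that depend on a single point is the analogous step. Our hubs are the density nets of Chan, Dinitz, and Gupta \citep{cdg}, used at geometrically decreasing densities as in Thorup and Zwick \citep{tz}. The lower bound uses sign matrices of the kind introduced by Kashin \citep{kashin}, and the expanders of Marcus, Spielman, and Srivastava \citep{mss}.

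\section{Conclusion}
In this paper, we determined the worst-case number of feature groups that FROT must select for relative error $\varepsilon\le1/2$, up to constants that depend on $p$, when both sample sizes are at least $96$. The lower bound applies to every selection rule and already holds for scalar features. The upper bound applies to all distances. For $k$ much smaller than $n$, the retained fraction can be $O(k/n)$; we have not determined its exact order.

\newpage

\section*{Proof of Lemma \ref{lem:union}}
Translate the $g$th instance by $gR(1,\dots,1)$ and take the union with uniform weights. For large $R$, every single-feature cost between two different instances exceeds every single-feature cost within an instance. Given a plan, delete its entries between different instances. In each instance, the unmatched source mass then equals the unmatched target mass, so it can be coupled within that instance. This does not increase the cost. Hence, some optimal plan is block diagonal, and the formula follows. \proofend

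\section*{Proof of Lemma \ref{lem:block}}
\subsubsection*{Sign matrices}
For every $r\ge1$, there is $\bm H\in\{\pm1\}^{16r\times r}$ such that
\begin{align}\label{eq:kashin}
\frac1{16r}\|\bm H\bm z\|_1\ge\frac15\|\bm z\|_2\ge\frac{\|\bm z\|_1}{5\sqrt r}\qquad\text{for all }\bm z\in\R^r.
\end{align}
This is standard, and we recall the argument. Let the rows $\bm h_j$ be independent uniform sign vectors. For a unit vector $\bm z$, we have $\E|\langle\bm h_1,\bm z\rangle|\ge1/\sqrt2$ \citep{szarek}. By symmetrization and contraction \citep{lt}, with independent signs $\omega_j$,
\[
\E\sup_{\|\bm z\|_2=1}\Big(\E|\langle\bm h_1,\bm z\rangle|-\frac1{16r}\sum_j|\langle\bm h_j,\bm z\rangle|\Big)\le\frac2{16r}\,\E\Big\|\sum_j\omega_j\bm h_j\Big\|_2\le\frac12 .
\]
Since $1/\sqrt2-1/2>1/5$, Eq.~\eqref{eq:kashin} holds for some $\bm H$.

\subsubsection*{Paired features}
Suppose that we are given real numbers $x_i^e$ and $y_j^e$ for $e\in[N]$, $i\in I$, and $j\in J$. We take the sources $(i,\omega)\in I\times\{\pm1\}$ and the targets $(j,\omega')\in J\times\{\pm1\}$. The feature $e^\pm$ has the value $\omega x^e_i$ at the source $(i,\omega)$ and the value $\pm\omega'y^e_j$ at the target $(j,\omega')$. Define
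\[
S^e_{ij}=\tfrac12\big(|x^e_i+y^e_j|^p+|x^e_i-y^e_j|^p\big),\qquad W^e_{ij}=\tfrac12\big(|x^e_i+y^e_j|^p-|x^e_i-y^e_j|^p\big).
\]
With $z_e=\alpha_{e^+}-\alpha_{e^-}$, the entry of $\bC(\bal)$ for $(i,\omega)$ and $(j,\omega')$ is
\begin{align}\label{eq:entry}
\sum_e(\alpha_{e^+}+\alpha_{e^-})S^e_{ij}-\omega\omega'\sum_ez_eW^e_{ij}.
\end{align}
Let $\E_{ij}$ denote the average over $I\times J$. It suffices to arrange the following:
\begin{enumerate}
\item[(i)] $\bar S=\E_{ij}S^e_{ij}$ is positive and does not depend on $e$;
\item[(ii)] $\sum_eS^e_{ij}$ does not depend on $(i,j)$;
\item[(iii)] $\E_{ij}|\sum_ez_eW^e_{ij}|\ge\zeta\bar S\|\bm z\|_1$ for all $\bm z\in\R^N$.
\end{enumerate}
Indeed, draw $i$, $j$, and $\omega$ independently and uniformly. Set $\omega'=\omega$ if $\sum_ez_eW^e_{ij}\ge0$, and $\omega'=-\omega$ otherwise. This is a transport plan, and by (i) and (iii) its cost is at most $\bar S(\|\bal\|_1-\zeta\|\bm z\|_1)$. If all entries of $\bal$ are equal, then by (i) and (ii) all entries in Eq.~\eqref{eq:entry} equal $\bar S\|\bal\|_1$, which gives equality.

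\subsubsection*{The case $p\le2$}
Let $r=u/s$, and take $\bm H\in\{\pm1\}^{16r\times r}$ from Eq.~\eqref{eq:kashin}. Let $I=[s]$ and $J=[s]\times[16r]$. For $e=(e_1,e_2,t)\in[s]\times[s]\times[r]$, set
\[
x^e_i=1\{i=e_1\},\qquad y^e_{(j_1,j_2)}=1\{j_1=e_2\}H_{j_2t}.
\]
Then $S^e_{ij}$ equals $2^{p-1}$, $1$, or $0$ according as two, one, or none of the indicators are nonzero. This gives (i) and (ii), with $\bar S=(2^{p-1}+2(s-1))/s^2\le2/s$. Moreover, $W^e_{ij}=2^{p-1}H_{j_2t}$ if both indicators are nonzero, and $W^e_{ij}=0$ otherwise. Applying Eq.~\eqref{eq:kashin} for each $(e_1,e_2)$, we obtain
\[
\E_{ij}\Big|\sum_ez_eW^e_{ij}\Big|\ge\frac{\|\bm z\|_1}{5s^2\sqrt r}\ge\frac{\bar S\|\bm z\|_1}{10\sqrt{su}}\ge\zeta\bar S\|\bm z\|_1.
\]
There are $2s$ sources and $32u$ targets.

\subsubsection*{The case $p>2$}
Take $\bm H\in\{\pm1\}^{16s\times s}$ from Eq.~\eqref{eq:kashin}, and let $\theta=u^{-1/p}\le1$. Let $I=[16s]$ and $J=[u]$. For $e=(e_1,t)\in[u]\times[s]$, set
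\[
x^e_i=\theta H_{it},\qquad y^e_j=1\{j=e_1\}.
\]
If $j\ne e_1$, then $S^e_{ij}=1/u$ and $W^e_{ij}=0$. If $j=e_1$, then $S^e_{ij}=S_0$ and $W^e_{ij}=W_0H_{it}$, where
\[
S_0=\tfrac12\big((1+\theta)^p+(1-\theta)^p\big)\le2^{p-1},\qquad W_0=\tfrac12\big((1+\theta)^p-(1-\theta)^p\big)\ge\theta.
\]
This gives (i) and (ii), with $\bar S\le2^p/u$. Applying Eq.~\eqref{eq:kashin} for each $e_1$, we obtain
\[
\E_{ij}\Big|\sum_ez_eW^e_{ij}\Big|\ge\frac{\theta\|\bm z\|_1}{5u\sqrt s}\ge\zeta\bar S\|\bm z\|_1.
\]
There are $32s$ sources and $2u$ targets. \proofend

\section*{Proof of Theorem \ref{th:lower}}
For every even $L$, there is a $3$-regular bipartite multigraph on $L$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt2$ \citep{mss}. It is a union of three perfect matchings. By the eigenvalue bound, every set $S$ of at most $L/2$ vertices has at least $(3-2\sqrt2)|S|/2\ge|S|/12$ outgoing edges. Applying this to the sets $\{\ell:\alpha_\ell>t\}$ and integrating over $t>0$ gives
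\begin{align}\label{eq:expander}
\sum_{\text{edges }\ell\ell'}|\alpha_\ell-\alpha_{\ell'}|\ge\frac1{12}\qquad\text{for all }\bal\in\simplex\text{ with }\|\bal\|_0\le L/2.
\end{align}

Let $n'$ and $m'$ be the largest powers of two not exceeding $n/96$ and $m/96$. Let $k'$ be the smallest power of two that is at least $\max\{k,n'\}$. Since $k\le nm/192^2\le n'm'$, we have $k'\le n'm'$. Set
\[
u=k'/n',\qquad s=\max\{1,k'/m'\},\qquad B=n'/s.
\]
These are positive integers and powers of two, and $s\le u$. They satisfy
\[
Bs=n',\quad Bu\le m',\quad Bsu=k',\quad u\le384\max\{1,k/n\},\quad s\le384\max\{1,k/m\}.
\]
In particular, the number $\zeta$ in Lemma \ref{lem:block} satisfies $\zeta\gtrsim\psi(k)$.

Let the features be the vertices of the above graph with $L=2k'$. Split each of the three matchings into $B$ sets of $N=su$ edges. For each of these $3B$ sets, take a copy of the block of Lemma \ref{lem:block} in which $e^+$ and $e^-$ are the endpoints of the $e$th edge. All other features are zero on this copy. Combine the copies by Lemma \ref{lem:union}. The resulting instance has at most $96Bs\le n$ sources and at most $96Bu\le m$ targets.

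Each feature is used in exactly three copies. Therefore, for $\bal\in\simplex$,
\[
\OT(\bal)\le\frac{\bar S}{3B}\Big(3-\zeta\sum_{\text{edges }\ell\ell'}|\alpha_\ell-\alpha_{\ell'}|\Big),
\]
with equality for the uniform vector. Thus, $\FROT=\bar S/B$. Since $k\le L/2$, Eq.~\eqref{eq:expander} gives $\FROT_k\le(1-\zeta/36)\FROT$. \proofend

\section*{Proof of Theorem \ref{th:upper}}
We use two published results. Let $\gamma$ be the standard Gaussian measure.

\begin{lemm}\label{lem:sidak}\citep{sidak,khatri}
If $\mathcal K\subseteq\R^N$ is closed, convex, and symmetric, and $\mathcal S=\{\bxi:|\langle\bxi,\bm v\rangle|\le y\}$ is a slab, then $\gamma(\mathcal K\cap\mathcal S)\ge\gamma(\mathcal K)\gamma(\mathcal S)$.
\end{lemm}

\begin{theo}\label{th:color}\citep{rr23}
There is an absolute constant $\Gamma_0$ with the following property. Let $\mathcal K\subseteq\R^N$ be closed, convex, and symmetric with $\gamma(\mathcal K)\ge e^{-3N}$, and let $\mathcal H$ be a subspace of dimension at least $3N/4$. Then some $\bxi\in(\Gamma_0\mathcal K)\cap\mathcal H\cap[-1,1]^N$ has at least $N/2$ entries in $\{\pm1\}$.
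\end{theo}

By adding atoms of weight zero, we may assume that there are exactly $n$ sources and $m$ targets. The theorem follows by iterating the next lemma.

\begin{lemm}\label{lem:step}
Let $\bm w\in\simplex$ satisfy $\|\bm w\|_0=M\ge64n$. There is $\bm w'\in\simplex$ with $\|\bm w'\|_0\le7M/8$ such that
\[
\big|\langle\bPi,\bC(\bm w')\rangle-\langle\bPi,\bC(\bm w)\rangle\big|\lesssim\psi(M)\langle\bPi,\bC(\bm w)\rangle\qquad\text{for all }\bPi\in\plans.
\]
\end{lemm}

Indeed, start from $\bal$ and apply Lemma \ref{lem:step} as long as the support has more than $k$ elements. The step that is followed by $t$ further steps has $M\ge(8/7)^tk$, and hence $\psi(M)\le(7/8)^{t/q}\psi(k)$. The relative errors therefore sum to $\lesssim\psi(k)\le1$, and so the total relative error is $\lesssim\psi(k)$. Taking $\bal$ to maximize $\OT$ gives $\Lambda_p(n,m,k)\lesssim\psi(k)$ for $k\ge64n$. For $k<64n$, this bound holds because $\psi(k)\ge1/64$.

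It remains to prove Lemma \ref{lem:step}. Let $X$ and $Y$ be disjoint index sets for the sources and the targets, and let $V=X\cup Y$. Assume that the support of $\bm w$ is $[M]$. Regarding $d_\ell$ as a pseudometric on $V$, put
\[
c_\ell=w_\ell d_\ell^{\,p},\qquad c=\sum_{\ell=1}^Mc_\ell,\qquad D=c^{1/q}.
\]
Since $p\le q$, each $c_\ell^{1/q}$ is a pseudometric on $V$. By Minkowski's inequality, so is $D$. We use the convention $0/0=0$.

\subsubsection*{Three metric lemmas}

\begin{lemm}\label{lem:hub}
Let $X'\subseteq V'\subseteq V$, and let $1\le g\le|X'|$ be an integer. For $v\in V'$, let $\rho(v)$ be the $g$th smallest of the numbers $D(v,i)$, $i\in X'$. There exist a set of hubs $A\subseteq V'$ with $|A|\le|X'|/g$ and a map $h:V'\to A$ with $D(v,h(v))\le2\rho(v)$. Moreover, for each $j\in V'$, fewer than $g$ points $i\in X'$ have $D(i,j)<\rho(j)$. For every other $i\in X'$, we have $\rho(i)\le2D(i,j)$, and the steps of the path $i,h(i),h(j),j$ have $D$-lengths at most $4D(i,j)$, $7D(i,j)$, and $2D(i,j)$.
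\end{lemm}
Proof: We use the greedy construction of \citep{cdg}. Give each $v$ the ball $\{i\in X':D(v,i)\le\rho(v)\}$, which has at least $g$ elements. Scan $V'$ in order of increasing $\rho$. If the ball of $v$ meets the ball of an existing hub, let $h(v)$ be that hub. Otherwise, make $v$ a hub and set $h(v)=v$. Then $D(v,h(v))\le2\rho(v)$. The balls of the hubs are disjoint, so $|A|\le|X'|/g$. The remaining claims follow from the definition of $\rho$, the inequality $\rho(i)\le\rho(j)+D(i,j)$, and the triangle inequality. \proofend

For nonempty $A\subseteq V$, let $\lambda_\ell(A)=\max_{v,v'\in A}c_\ell(v,v')/c(v,v')$.

\begin{lemm}\label{lem:sens}
$\sum_{\ell=1}^M\lambda_\ell(A)\lesssim|A|$.
\end{lemm}
Proof: Let $g=\lceil2\cdot13^q\rceil$. We prove the bound $3g|A|$ by induction on $|A|$. For a fixed pair, the ratios $c_\ell/c$ sum to at most $1$ over $\ell$. This settles the case $|A|\le g$. Otherwise, apply Lemma \ref{lem:hub} with $X'=V'=A$, and let $A'$ be the set of hubs. At most $g|A|$ pairs have $D(i,j)<\rho(j)$. For any other pair, the path $i,h(i),h(j),j$ has $D$-length at most $13D(i,j)$. By the triangle inequality for $c_\ell^{1/q}$, the ratio $c_\ell/c$ at $(i,j)$ is at most $13^q$ times the largest such ratio on the three steps. Hence,
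\[
\lambda_\ell(A)\le\sum_{D(i,j)<\rho(j)}\frac{c_\ell(i,j)}{c(i,j)}+13^q\Big(\sum_{v\in A}\frac{c_\ell(v,h(v))}{c(v,h(v))}+\lambda_\ell(A')\Big).
\]
The sum over $\ell$ is at most $g|A|+\frac g2(|A|+3g|A'|)\le3g|A|$. \proofend

\begin{lemm}\label{lem:path}
Let $G\subseteq[M]$ and $\bc(v,v')=(c_\ell(v,v'))_{\ell\in G}$. For $v_0,v_1,v_2,v_3\in V$, let $\bm u_r=\bc(v_{r-1},v_r)$. Suppose that $P,Q,R\ge0$ satisfy $\langle\bm u_1,\bm u_3\rangle\le QR^2$ and, for $r=1,2,3$,
\[
\|\bm u_r\|_2^2\le PR^2,\qquad\langle\bm u_r,\bm u_2\rangle\le QR^2.
\]
Then $\|\bc(v_0,v_3)-\bm u_1-\bm u_3\|_2\lesssim P^{1/2-1/q}Q^{1/q}R$.
\end{lemm}
Proof: Fix $\ell$. In the pseudometric $c_\ell^{1/q}$, let $x,y,z$ be the lengths of the three steps, and let $d$ be the distance from $v_0$ to $v_3$. We claim that
\begin{align}\label{eq:scalar}
|d^q-x^q-z^q|\lesssim x^{q-1}z+z^{q-1}x+x^{q-1}y+z^{q-1}y+y^{q-1}y.
\end{align}
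By symmetry, assume $x\ge z$. Since $|d-x|\le y+z$, the mean value theorem gives $|d^q-x^q|\lesssim(x^{q-1}+y^{q-1})(y+z)$. Together with $y^{q-1}z\le y^q+z^q$ and $z^q\le x^{q-1}z$, this proves Eq.~\eqref{eq:scalar}. For nonnegative vectors $\bm u$ and $\bm v$, H\"older's inequality gives
\[
\sum_\ell\big(u_\ell^{1-1/q}v_\ell^{1/q}\big)^2=\sum_\ell(u_\ell^2)^{1-2/q}(u_\ell v_\ell)^{2/q}\le\big(\|\bm u\|_2^2\big)^{1-2/q}\langle\bm u,\bm v\rangle^{2/q}.
\]
Applying this to each of the five terms in Eq.~\eqref{eq:scalar} proves the lemma. \proofend

\subsubsection*{Step 1: Hubs and good groups}
Put
\[
\tau=n/M,\qquad\sigma=\min\{1,m/M\},\qquad\delta=\psi(M)=\tau^{1/q}\sigma^{1/2},\qquad\delta_t=(t+1)2^{-t/q}\delta.
\]
Note that $\tau\le\sigma$, $\delta_{t-1}\le2\delta_t$, and $\sum_{t\ge0}(t+1)\delta_t\lesssim\delta$. If $M\ge64m$, let $g=\lfloor M/(64m)\rfloor$ and $V_0=V$. If $M<64m$, let $g=1$ and $V_0=X$. In both cases,
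\begin{align}\label{eq:g}
1/g\le128\sigma,\qquad g|V_0|\le M/32.
\end{align}
Let $g_t=2^tg$, and let $t^*$ be the least $t\ge0$ with $g_t>n$. For $0\le t<t^*$, apply Lemma \ref{lem:hub} to $X\subseteq V$ and $g_t$ to obtain $\rho_t$, $A_t$, and $h_t$. Set $A_{-1}=\emptyset$ and
\[
\theta_{t,\ell}(v)=\frac{c_\ell(v,h_t(v))}{c(v,h_t(v))},\qquad\text{so that}\quad\sum_\ell\theta_{t,\ell}(v)\le1.
\]
Let $\kappa_t=\kappa(t+1)^2$ for a constant $\kappa\ge1$. We call $\ell$ \emph{good} if $\lambda_\ell(X)\le\kappa\tau$ and, for all $0\le t<t^*$,
\begin{align}\label{eq:good}
\sum_{i\in X}\theta_{t,\ell}(i)\le\kappa_t\tau,\qquad\max_{v\in V}\theta_{t,\ell}(v)\le\kappa_t\sigma,\qquad\lambda_\ell(A_t\cup A_{t-1})\le\kappa_t\tau/g_t.
\end{align}
Summed over $\ell$, the three left-hand sides are at most $n$, at most $2m$, and $\lesssim n/g_t$, the last by Lemma \ref{lem:sens}. The second condition is automatic if $\sigma=1$. By Markov's inequality, each condition at level $t$ thus fails for $\lesssim M/\kappa_t$ indices. Likewise, $\lambda_\ell(X)\le\kappa\tau$ fails for $\lesssim M/\kappa$ indices. We fix $\kappa$, depending only on $p$, such that the set $G$ of good indices has $|G|\ge M/2$. Only the weights in $G$ will be changed. From now on, $\bc(v,v')=(c_\ell(v,v'))_{\ell\in G}$.

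\subsubsection*{Step 2: Most cost vectors almost split}
For $0\le t<t^*$, $i\in X$, and $v,j\in V$, define
\[
\bm f_t(v)=\bc(v,h_t(v)),\qquad\bm e_t(i,j)=\bc(i,j)-\bm f_t(i)-\bm f_t(j).
\]
Let the exceptional set $E_t(j)$ consist of those $i\in X$ for which
\[
D(i,j)<\rho_t(j)\qquad\text{or}\qquad\sum_{\ell\in G}\theta_{t,\ell}(i)\theta_{t,\ell}(j)>\kappa_t\tau/g_t.
\]
By Eq.~\eqref{eq:good}, the sums on the right add up to at most $\kappa_t\tau$ over $i\in X$. Hence, $|E_t(j)|\le2g_t$. We also set $E_{t^*}(j)=X$, which satisfies the same bound. We claim that
\begin{align}
\|\bm e_t(i,j)\|_2&\lesssim\delta_t\,c(i,j)&&\text{for }0\le t<t^*,\ i\notin E_t(j),\label{eq:split}\\
\|\bm f_t(v)-\bm f_{t-1}(v)\|_2&\lesssim\delta_t\,\rho_t(v)^q&&\text{for }1\le t<t^*.\label{eq:incr}
\end{align}
Both follow from Lemma \ref{lem:path} with $P=\kappa_t\sigma$ and $Q=\kappa_t\tau/g_t\le P$. By Eq.~\eqref{eq:g}, these satisfy $P^{1/2-1/q}Q^{1/q}\lesssim\delta_t$.

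For Eq.~\eqref{eq:split}, use the path $i,h_t(i),h_t(j),j$ and $R=7^qc(i,j)$. By Lemma \ref{lem:hub}, each step has cost $c\le R$, so $\|\bm u_r\|_1\le R$. By Eq.~\eqref{eq:good}, we have $\|\bm u_1\|_\infty,\|\bm u_3\|_\infty\le PR$ and $\|\bm u_2\|_\infty\le QR$. Finally, $i\notin E_t(j)$ gives $\langle\bm u_1,\bm u_3\rangle\le QR^2$. These bounds imply the hypotheses of Lemma \ref{lem:path}.

For Eq.~\eqref{eq:incr}, use the path $v,h_{t-1}(v),h_t(v),h_t(v)$ and $R=4^q\rho_t(v)^q$. Since $\rho_{t-1}\le\rho_t$, each step again has cost at most $R$. The same bounds hold for $\bm u_1$ and $\bm u_2$, and $\bm u_3=\bm0$.

\subsubsection*{Step 3: Pairs in $X\times V_0$}
For $(i,j)\in X\times V_0$, let $T=T(i,j)\le t^*$ be the least $t$ with $i\in E_t(j)$. If $T\ge1$, then
\begin{align}\label{eq:chain}
\bc(i,j)=\bm f_0(i)+\bm f_0(j)+\sum_{t=1}^{T-1}\Big[\big(\bm f_t(i)-\bm f_{t-1}(i)\big)+\big(\bm f_t(j)-\bm f_{t-1}(j)\big)\Big]+\bm e_{T-1}(i,j).
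\end{align}
We collect the vectors that occur here into families, omitting those that are undefined because $t=t^*$:
\begin{itemize}
\item $\mathcal F_0$ consists of $\bm f_0(v)$ for $v\in V_0$, and of $\bc(i,j)$ for the pairs with $T(i,j)=0$;
\item for $1\le t\le t^*$, $\mathcal F_t$ consists of $\bm f_t(v)-\bm f_{t-1}(v)$ for $v\in V_0$, and of $\bm e_{t-1}(i,j)$ for the pairs with $T(i,j)=t$.
\end{itemize}
By Eq.~\eqref{eq:g}, $|\mathcal F_t|\le(1+2g_t)|V_0|\le3\cdot2^tM/32$. Define
\[
\mathcal K_0=\big\{\bxi\in\R^G:|\langle\bxi,\bm v\rangle|\le(t+1)\|\bm v\|_2\text{ for all }1\le t\le t^*\text{ and }\bm v\in\mathcal F_t\big\}.
\]
For every closed, convex, symmetric set $\mathcal K_1$, Lemma \ref{lem:sidak} gives
\begin{align}\label{eq:measure}
\gamma(\mathcal K_0\cap\mathcal K_1)\ge\gamma(\mathcal K_1)\prod_{t=1}^{t^*}\big(1-e^{-(t+1)^2/2}\big)^{|\mathcal F_t|}\ge\gamma(\mathcal K_1)\,e^{-M}.
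\end{align}
For $t<T(i,j)$, both $\rho_t(i)$ and $\rho_t(j)$ are at most $2D(i,j)$. Therefore, if $\bxi\in\mathcal K_0$ is orthogonal to $\mathcal F_0$, Eqs.~\eqref{eq:split}--\eqref{eq:chain} give
\begin{align}\label{eq:entrywise}
|\langle\bxi,\bc(i,j)\rangle|\lesssim\sum_{t\ge1}(t+1)\delta_t\,c(i,j)\lesssim\delta\,c(i,j)\qquad\text{for all }(i,j)\in X\times V_0.
\end{align}
If $M\ge64m$, this covers all source--target pairs. In that case, we set $\mathcal K_1=\R^G$ and $\bar{\bc}=\bm0$, and skip Step 4.

\subsubsection*{Step 4: Averaging over the targets when $M<64m$}
Now $g=1$ and $\tau^{1/q}\le8\delta$, and Eq.~\eqref{eq:entrywise} covers only pairs of sources. For $j\in Y$, let $o_j\in X$ be a $D$-nearest source and let $r_j=c(o_j,j)$. For all $i\in X$, we have $r_j\le c(i,j)$ and $c(i,o_j)\le2^qc(i,j)$. Define $\bm s(i,j)$ by
\begin{align}\label{eq:s}
\bc(i,j)=\bc(i,o_j)+\bc(o_j,j)+\bm s(i,j).
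\end{align}
If $r_j=0$, then $\bm s(i,j)=\bm0$ for all $i$. Fix $j$ with $r_j>0$.

We first bound the length of $\bm s(i,j)$. Since $\lambda_\ell(X)\le\kappa\tau$ for $\ell\in G$, we have $\langle\bc(i,o_j),\bc(o_j,j)\rangle\le\kappa\tau\,c(i,o_j)\,r_j$. Lemma \ref{lem:path} thus applies to the path $i,o_j,o_j,j$ with $R=2^qc(i,j)$, $P=1$, and $Q=\kappa\tau r_j/c(i,j)$. It gives
\begin{align}\label{eq:snorm}
\|\bm s(i,j)\|_2\lesssim\delta\,\big(r_j/c(i,j)\big)^{1/q}\,c(i,j).
\end{align}

Next, we show that a standard Gaussian vector $\bxi\in\R^G$ satisfies
\begin{align}\label{eq:smax}
\E\max_{i\in X}\frac{|\langle\bxi,\bm s(i,j)\rangle|}{c(i,j)}\lesssim\delta.
\end{align}
Let $\bm z_{-1}=\bm0$ and $\bm z_t=\bm f_t(j)-\bm f_t(o_j)-\bc(o_j,j)$ for $0\le t<t^*$. For $i\in X$, let $T\le t^*$ be the least $t$ with $i\in E_t(j)\cup E_t(o_j)$. For $0\le t<T$, the vector
\[
\bm s(i,j)-\bm z_t=\bm e_t(i,j)-\bm e_t(i,o_j)
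\]
has norm $\lesssim\delta_tc(i,j)$ by Eq.~\eqref{eq:split}. The vector $\bm s(i,j)-\bm z_{-1}$ has norm $\lesssim\delta_0c(i,j)$ by Eq.~\eqref{eq:snorm}. Write
\[
\bm s(i,j)=\sum_{t=0}^{T-1}(\bm z_t-\bm z_{t-1})+\big(\bm s(i,j)-\bm z_{T-1}\big),
\]
and regard the last term as term number $T$. Term number $t$ has norm $\lesssim\delta_tc(i,j)$. As $i$ varies, it takes at most $1+4\cdot2^t$ values. The expected maximum of the absolute values of $N$ standard Gaussians is at most $\sqrt{2\log(2N)}$. Hence, the left-hand side of Eq.~\eqref{eq:smax} is $\lesssim\sum_t\sqrt{t+1}\,\delta_t\lesssim\delta$.

Let $\Gamma_1$ be a constant that is valid in both Eqs.~\eqref{eq:snorm} and \eqref{eq:smax}. For every $j\in Y$, define the even convex function
\[
\Phi_j(\bxi)=\max_{i\in X}\big(|\langle\bxi,\bm s(i,j)\rangle|-2\Gamma_1\delta\,c(i,j)\big)_+ .
\]
We claim that $\E\Phi_j\le\Gamma_2\delta r_j$ for a constant $\Gamma_2$ that depends only on $p$. This is trivial if $r_j=0$. Otherwise, for an integer $a\ge0$, let $Z_a$ be the maximum in Eq.~\eqref{eq:smax} restricted to those $i$ with $2^ar_j\le c(i,j)<2^{a+1}r_j$. We set $Z_a=0$ if there is no such $i$. Then $\E Z_a\le\Gamma_1\delta$, and by Eq.~\eqref{eq:snorm} $Z_a$ is a $\Gamma_1\delta2^{-a/q}$-Lipschitz function of $\bxi$. Gaussian concentration gives
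\[
\E(Z_a-2\Gamma_1\delta)_+\le\Gamma_1\delta\int_1^\infty\exp(-4^{a/q}y^2/2)\,dy\le\Gamma_1\delta\exp(-4^{a/q}/2).
\]
Since $\Phi_j\le\sum_{a\ge0}2^{a+1}r_j(Z_a-2\Gamma_1\delta)_+$, the claim follows. We set
\[
\mathcal K_1=\Big\{\bxi\in\R^G:\sum_{j\in Y}b_j\Phi_j(\bxi)\le2\Gamma_2\delta\sum_{j\in Y}b_jr_j\Big\},\qquad\bar{\bc}=\sum_{j\in Y}b_j\,\bc(o_j,j).
\]
The set $\mathcal K_1$ is closed, convex, and symmetric. By Markov's inequality, $\gamma(\mathcal K_1)\ge1/2$.

\subsubsection*{Step 5: Partial coloring}
Let $\mathcal K=\mathcal K_0\cap\mathcal K_1$. Let $\mathcal H\subseteq\R^G$ be the subspace orthogonal to $\mathcal F_0$, to $\bar{\bc}$, and to $(w_\ell)_{\ell\in G}$. For all $\bxi\in\mathcal K\cap\mathcal H$ and $\bPi\in\plans$, we have
\begin{align}\label{eq:plan}
\Big|\sum_{i,j}\pi_{ij}\langle\bxi,\bc(i,j)\rangle\Big|\lesssim\delta\sum_{i,j}\pi_{ij}c(i,j).
\end{align}
If $M\ge64m$, this follows from Eq.~\eqref{eq:entrywise}. If $M<64m$, we treat the three terms of Eq.~\eqref{eq:s} separately. For the first, Eq.~\eqref{eq:entrywise} gives $|\langle\bxi,\bc(i,o_j)\rangle|\lesssim\delta c(i,j)$. The second contributes $\langle\bxi,\bar{\bc}\rangle=0$, because the column sums of $\bPi$ are $b_j$. The third contributes at most
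\[
2\Gamma_1\delta\sum_{i,j}\pi_{ij}c(i,j)+\sum_jb_j\Phi_j(\bxi)\le2(\Gamma_1+\Gamma_2)\,\delta\sum_{i,j}\pi_{ij}c(i,j),
\]
where we used $\sum_jb_jr_j\le\sum_{i,j}\pi_{ij}c(i,j)$.

The codimension of $\mathcal H$ is at most $3M/32+2\le M/8\le|G|/4$. By Eq.~\eqref{eq:measure}, $\gamma(\mathcal K)\ge e^{-M}/2\ge e^{-3|G|}$. Let $\bxi$ be given by Theorem \ref{th:color}. Replacing $\bxi$ by $-\bxi$ if necessary, at least $|G|/4\ge M/8$ of its entries equal $-1$. Set $w'_\ell=(1+\xi_\ell)w_\ell$ for $\ell\in G$, and $w'_\ell=w_\ell$ otherwise. Then $\bm w'\in\simplex$ and $\|\bm w'\|_0\le7M/8$. Finally,
\[
\langle\bPi,\bC(\bm w')\rangle-\langle\bPi,\bC(\bm w)\rangle=\sum_{i,j}\pi_{ij}\langle\bxi,\bc(i,j)\rangle,
\]
so Eq.~\eqref{eq:plan} applied to $\bxi/\Gamma_0$ proves Lemma \ref{lem:step}, and hence the theorem. \proofend

\section*{Proof of Proposition \ref{prop:ends}}
(a) Let $k\ge(n-1)(m-1)+1$. Any $k$ or fewer of the convex sets $\{\bPi\in\plans:\langle\bPi,\bC_\ell\rangle\le\FROT_k\}$ have a common point. Since $\plans$ has dimension at most $(n-1)(m-1)$, Helly's theorem gives a point common to all of them. Thus, $\FROT=\FROT_k$.

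For the converse, we take uniform weights and $(n-1)(m-1)+1$ scalar features. For each $i_0<n$ and $j_0<m$, the feature $x_i=1\{i=i_0\}$, $y_j=1\{j=j_0\}$ has transport cost $1/n+1/m-2\pi_{i_0j_0}$. The last feature is $x_i=1\{i<n\}$, $y_j=1\{j=m\}$, and its transport cost is $1/n+1/m-1+2\sum_{i<n,\,j<m}\pi_{ij}$. All these costs are positive at the product plan, and we rescale the features so that they equal $1$ there.

To bring the first $(n-1)(m-1)$ costs below $1$, a plan must increase every $\pi_{ij}$ with $i<n$ and $j<m$. To bring the last cost below $1$, it must decrease their sum. Hence, $\FROT=1$. However, these entries are free coordinates near the product plan. If any one feature is omitted, the remaining requirements can therefore be met together, and the value is less than $1$.

(b) Let $L=\lfloor n/2\rfloor$. For $g\in[L]$, choose $\bm x,\bm y\in\R^L$ with $x_\ell-y_\ell=1\{\ell=g\}$ and $x_\ell+y_\ell=L^{-1/p}$. The instance with sources $\pm\bm x$ and targets $\pm\bm y$ has $\OT^g(\bal)=\min\{\alpha_g,1/L\}$ on $\simplex$. Lemma \ref{lem:union} gives an instance with $\OT(\bal)=\frac1L\sum_g\min\{\alpha_g,1/L\}$. For this instance, $\FROT=1/L$ and $\FROT_k\le k/L^2$. \proofend

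\section*{Proof of Corollary \ref{cor:budget}}
For $0<y<1$, the unique real solution of $\psi(k)=y$ is
\[
k(y)=\min\big\{n/y^{q},\ (n^{1/q}m^{1/2}/y)^{2q/(q+2)}\big\}.
\]
Changing $y$ by a constant factor changes $k(y)$ by at most a constant factor. The upper bound thus follows from Theorem \ref{th:upper} and Proposition \ref{prop:ends}(a).

For the lower bound, let $c_p\in(0,1)$ be the constant in Theorem \ref{th:lower}. If $\varepsilon<c_p$, then for every $k<\min\{k(\varepsilon/c_p),nm/192^2\}$ some scalar instance has loss at least $c_p\psi(k)>\varepsilon$. If $c_p\le\varepsilon\le1/2$, then $k(\varepsilon)\lesssim n$, and the scalar instance of Proposition \ref{prop:ends}(b) requires $k\ge\lfloor n/2\rfloor/2$. \proofend

\section*{Proof of Proposition \ref{prop:rank}}
Choose $\bm x,\bm y\in\R^{k+1}$ such that $(x_\ell-y_\ell,\,x_\ell+y_\ell)$ equals $(1,0)$ for $\ell\le k$ and $(0,(2k)^{1/p})$ for $\ell=k+1$. Take the sources $\pm\bm x$ and the targets $\pm\bm y$. A plan is determined by the mass $t\in[0,1]$ that it moves between points of the same sign. The first $k$ features have cost $t$, and the last has cost $2k(1-t)$. Hence, $\FROT_2=\FROT=2k/(2k+1)$, while the first $k$ features alone have value zero.

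The rule minimizes $ke^{t/\eta}+e^{2k(1-t)/\eta}$, whose derivative is negative at $t=0$. At an interior minimizer, we have $e^{t/\eta}=2e^{2k(1-t)/\eta}$, and so $t>2k(1-t)$. The last inequality also holds at $t=1$. In both cases, the rule keeps exactly the first $k$ features. \proofend

\end{document}
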